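# Skill Selection with Few Capabilities: A Logarithmic Threshold for the $1-1/e$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM agent must decide which of $L$ skill documents to load under a token budget. Chen, Chen, Wang, Li and Huang model the benefit of a skill set through $d$ latent capabilities and prove a bicriteria $(1-1/e,1)$ guarantee. Their benefit coefficient is optimal when $d$ is unrestricted, but $d$ is a design choice. We determine how many capabilities it takes for the barrier to appear.

We give a deterministic $(1-\varepsilon,1)$ algorithm with running time $(1/\varepsilon)^{O(d)}$ times a polynomial. It meets the budget exactly and allows any nondecreasing context penalty and any monotone diminishing-returns function of the capability supplies. Skill selection therefore has a polynomial-time approximation scheme whenever $d=O(\log L)$. If $d$ may grow any faster, $1-1/e$ is again optimal. This holds unconditionally in the value-oracle model, and under the Parameterized Inapproximability Hypothesis for the response function that Chen et al. fit. The exponent $d\log(1/\varepsilon)$ is optimal unless $\mathrm{FPT}=\mathrm{W}[1]$.

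## 1 Introduction

Skill documents give a language-model agent abilities that it lacks, and each one occupies part of a limited context window. Chen et al. [1] turn the choice of documents into an optimization problem. Skill $i$ has a length $\ell_i$ and supplies an amount $u_{ik}\ge0$ of each capability $k\in[d]$. Given demands $w_k$ and concave responses $h_k$, the selector solves
$$
\max_{S:\ \ell(S)\le B}\ G(S)-\kappa\,\ell(S),\qquad G(S)=\sum_{k=1}^d w_k\,h_k\Big(\sum_{i\in S}u_{ik}\Big). \tag{1}
$$
Their algorithm, Best Prefix Selection (BPS), attains at least $(1-1/e)G(T)-\kappa\ell(T)$ for every feasible $T$. The hardness of maximum coverage [2] shows that the coefficient $1-1/e$ cannot be raised.

However, that hardness argument spends one capability on each element to be covered. In the model, the designer picks $d$ before training, and the experiments of [1] use $d=5$ and $d=64$. A library can then grow while its capability space stays fixed. This suggests our question: *how many capabilities, relative to the library size, does the barrier need?*

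Two cases are easy. For constant $d$, one can round the supplies and use dynamic programming. For plain coverage, where one skill saturates a capability, a table of size $2^d$ suffices. With real supplies and growing $d$, however, each rounding of a partial sum loses some supply. Over $t$ rounds the precision must be $\varepsilon/t$, which gives $(t/\varepsilon)^{\Theta(d)}$ states. At $d=\log L$ this is superpolynomial for every unbounded $t$.

We develop Multiscale Lottery Selection (MLS), which avoids this accumulation. It represents a partial solution by a distribution over skill sets and tracks the mean of that distribution exactly, in a linear program. Inside the program, a grid serves only to limit variance. The grid can therefore become coarser, relative to the size of a subproblem, as the recursion deepens.

Our contributions are the following.

- **Single-Exponential Approximation Scheme.** MLS achieves a $(1-\varepsilon,1)$ guarantee in time $(1/\varepsilon)^{O(d)}$ times a polynomial (Theorem 1). It handles every nondecreasing length penalty, an extension raised in [1, Appendix C.1].
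- **Almost-Covers at Optimal Cost.** Within the same time bound, its subroutine meets all but an $\varepsilon$ fraction of the total demand of a $d$-row covering program, at no more than the optimal cost (Theorem 2).
- **Matching Lower Bounds.** The $1-1/e$ barrier holds as soon as $d/\log L$ tends to infinity (Theorem 3). Neither factor of the exponent $d\log(1/\varepsilon)$ can be reduced asymptotically unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem 4).

## 2 Related Work

**Skill selection and concave coverage.** BPS builds on density greedy with seed enumeration [3, 4], and its analysis does not use the capability space. Barman, Fawzi and Fermé [5] obtain tight ratios for concave coverage in terms of the response function, with unrestricted dimension. For constant dimension, approximate Pareto sets yield approximation schemes for many combinations of linear objectives [6, 7]. Iyer and Bilmes [8] exploit a constant number of concave terms when the function is a cost.

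**Integer programs with few rows.** The closest predecessor of Theorem 2 is due to Bredereck et al. [9, Theorem 5]. They define almost-covers for multiset multicover and compute them in fixed-parameter time through mixed integer programming. Brinkop et al. [10] approximately satisfy general $d$-row integer programs in time $2^{(d/\varepsilon)^{O(d)}}$ times a polynomial. Bringmann, Kulik and Węgrzycki [11, Lemma 4.1] solve $d$-dimensional knapsack with slack in time $L(\log L/\varepsilon)^{O(d)}$. Armbruster et al. [12] add approximately satisfied budget constraints to general dynamic programs. According to the account in [13], their focus is on about logarithmically many constraints.

**Linear programs over recursions.** Rounding a linear program written over a recursion tree is an established method, developed in general form by Bamas, Li and Rohwedder [13]. They allow polynomially many packing constraints, with polylogarithmic or larger violation. We use this method together with Balas's formulation for unions of polytopes [14] and perfect hashing [15]. Our new ingredient is a sequence of grids for which the added variances and the logarithms of the numbers of cells are both summable.

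## 3 Model and Optimization Problem

### 3.1 Benefit and Penalty

The input consists of rational lengths $\ell_i>0$ and supply vectors $u_i\in\mathbb Q_+^d$ for $i\in[L]$. Let $N$ be its encoding length. For any family of numbers or vectors, we write $u(S)=\sum_{i\in S}u_i$. Vector inequalities, floors and minima ($\wedge$) are coordinatewise.

The benefit is $G(S)=\Phi(u(S))$, where the *link* $\Phi:\mathbb R_+^d\to\mathbb R_+$ is nondecreasing, has $\Phi(0)=0$, and has diminishing returns:
$$
\Phi(x+te_k)-\Phi(x)\ \ge\ \Phi(x'+te_k)-\Phi(x')\qquad\text{for } x\le x',\ t\ge0,\ k\in[d]. \tag{2}
$$
The benefit in (1) is the separable case. Condition (2) also allows different capabilities to substitute for one another.

Given a budget $B\ge0$ and a nondecreasing penalty $g$, we maximize
$$F(S)=G(S)-g(\ell(S))\quad\text{subject to}\quad \ell(S)\le B.$$

### 3.2 Oracle and Explicit Instances

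In general, $\Phi$ and $g$ are given by value oracles. Oracle calls and arithmetic on their answers have unit cost. All other computation is measured in bit operations.

An *explicit instance* has $g=0$ and $\Phi(x)=\sum_k h_0(x_k)$, where
$$h_0(x)=\ln(100-99e^{-x})$$
is the response used in the experiments of [1]. It is increasing, satisfies $h_0''<0$, and has supremum $\ln100$. These instances need no oracle: the algorithm can replace $h_0$ by a concave rational piecewise-linear function within a factor $1+\varepsilon$ of it.

## 4 Near-Optimal Selection in Low Dimension

BPS does not become near-optimal when $d$ is small. Take $d=2$, unit demands and lengths, $h_k(x)=\min\{x,1\}$, $\kappa=0$ and $B=2r+1$. The library has $r$ copies of $(1/r,0)$ and $B$ copies of $(1/B,1/B)$, so the optimum is $2$. From any seed of size at most two, density greedy holds at least $r-1$ skills of the first kind before it takes a third skill of the second kind. Every prefix thus has value at most $1+(r+2)/(2r+1)$, which tends to $3/2$.

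MLS instead guesses how much each capability contributes to the benefit, and turns each guess into a covering problem. Contributions are measured by
$$
\Delta_k(\xi\mid x)=\Phi(x_1,\dots,x_{k-1},\xi,0,\dots,0)-\Phi(x_1,\dots,x_{k-1},0,0,\dots,0).
$$

> **Algorithm 1: Multiscale Lottery Selection (MLS)**
>
> 1. Set $\delta=1/\lceil4/\varepsilon\rceil$ and $\mathcal P=\{\varnothing\}$. For each $k$, set $\mathcal X_k=\{t\delta u_{ik}: i\in[L],\ t=0,1,\dots,L/\delta\}$.
> 2. Consider every positive $\Gamma=2^tG(\{i\})$ with $i\in[L]$ and $t=0,\dots,\lceil\log_2L\rceil$, and every $y\in\mathbb Z_+^d$ with $\|y\|_1\le d/\delta$. For each pair $(\Gamma,y)$:
>    - (a) For $k=1,\dots,d$, let $x_k$ be the least $\xi\in\mathcal X_k$ with $\Delta_k(\xi\mid x)\ge y_k\delta\Gamma/d$. Skip the pair if there is none.
>    - (b) Set $a_{ik}=y_ku_{ik}/x_k$ if $y_k>0$, and $a_{ik}=0$ otherwise.
>    - (c) If $a([L])\ge y$, add to $\mathcal P$ the set given by Theorem 2 for $(a,\ell,y,\delta)$.
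> 3. Return a set $S_{\rm MLS}$ maximizing $F$ among the members of $\mathcal P$ of length at most $B$.

Both of the following theorems are proved in Appendix A.

**Theorem 1 (Bicriteria $(1-\varepsilon,1)$ guarantee).** *Let $\varepsilon\in(0,1/2]$. MLS is deterministic and runs in time $(1/\varepsilon)^{O(d)}N^{O(1)}$. For every $T\subseteq[L]$, its pool $\mathcal P$ contains a set $S$ with $\ell(S)\le\ell(T)$ and $G(S)\ge(1-\varepsilon)G(T)$. Consequently $\ell(S_{\rm MLS})\le B$ and*
$$
F(S_{\rm MLS})\ \ge\ (1-\varepsilon)\,G(T)-g(\ell(T))\qquad\text{whenever }\ell(T)\le B. \tag{3}
$$

**Theorem 2 (Almost-cover).** *Let $a_1,\dots,a_L,y\in\mathbb Q_+^d$ satisfy $a([L])\ge y$, and let $\delta\in(0,1/2]$. In deterministic time $(1/\delta)^{O(d)}$ times a polynomial in the input length, one can find $S\subseteq[L]$ with*
$$
\ell(S)\le\min\{\ell(T):a(T)\ge y\},\qquad \sum_k\big(y_k-a_k(S)\big)^+\le\delta\|y\|_1 .
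$$

The pool depends on neither $B$ nor $g$. One run therefore serves all budgets and penalties.

**Predicted success.** In [1], the predicted success probability is proportional to $e^{F(S)}$, with response $h_0$. When the demands sum to one, as they do for their neural encoder, $G\le\ln100$. The BPS guarantee then certifies a fraction $100^{-1/e}\approx0.18$ of the best feasible predicted probability. Inequality (3) certifies a fraction $100^{-\varepsilon}$.

**Comparison to prior work.** The standard rounded dynamic program has $(L/\varepsilon)^{O(d)}$ states, which is polynomial for constant $d$. The bound $(\log L/\varepsilon)^{O(d)}$ of [11] for the related packing problem is polynomial up to $d=O(\log L/\log\log L)$. Our base depends on $\varepsilon$ alone, which is what reaching $d=\Theta(\log L)$ requires. Theorem 2 gives the guarantee of [9] in single-exponential time and with arbitrary costs. It bounds the total shortfall, whereas [10, 11] control every row separately.

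**Time complexity.** For constant $d$, the scheme is fully polynomial. For $d\le C\log L$, it takes time $L^{O(C\log(1/\varepsilon))}N^{O(1)}$.

## 5 Tightness

A *growth function* is a computable, nondecreasing, unbounded function $\omega\ge1$. It may grow arbitrarily slowly. Randomized algorithms are required to succeed with probability $2/3$. The proofs for this section are in Appendix B.

**Theorem 3 (The barrier above logarithmic dimension).** *Fix a growth function $\omega$ and $\varepsilon\in(0,1/e)$. Consider instances with unit lengths, $g=0$ and $d\le\omega(L)\ln L$.*

*(i) No randomized algorithm making polynomially many queries to $\Phi$ achieves ratio $1-1/e+\varepsilon$.*

*(ii) Suppose a polynomial-time algorithm achieves that ratio on the explicit instances. Then there is a randomized algorithm, fixed-parameter in $r$, that takes a set system coverable by $r$ sets and finds at most $r$ sets covering a $1-1/e+\varepsilon/2$ fraction of the universe.*

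The conclusion of (ii) would contradict the Parameterized Inapproximability Hypothesis for randomized algorithms (see [16]). This hypothesis says that, for some constant gap, gap 2-CSP is not fixed-parameter tractable in the number of variables. The same conclusion was excluded under Gap-ETH in [17, 18]. Refutations of ETH have recently been claimed (see [11, footnote 1]), and none of our results assumes ETH or Gap-ETH.

**Theorem 4 (Optimal exponent).** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic algorithm achieves ratio $1-\varepsilon$ on explicit instances in time*
$$f(\varepsilon)\cdot(1/\varepsilon)^{\,d/\omega(\min\{d,\,1/\varepsilon\})}\cdot N^{O(1)}$$
*for a computable $f$ and a growth function $\omega$.*

## 6 Conclusion

The approximability of skill selection changes at $d=\Theta(\log L)$. Up to that dimension, any fixed fraction of the benefit below one is attainable in polynomial time, with no extra tokens. Beyond it, the coefficient of Chen et al. is optimal in the sense of Theorem 3. Appendix C discusses what remains open.

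## A Proofs of Theorems 1 and 2

**Proof sketch.** There are three steps.

1. Some guess of Algorithm 1 yields a target that $T$ covers and whose almost-covers have nearly the benefit of $T$. This reduces Theorem 1 to Theorem 2 (A.1).
2. An optimal cover splits into $O(\delta^{-3})$ single skills and blocks, where each block meets only a small part of the demand. We replace each block by a random set with the right mean and small variance. Dropping the costliest blocks turns a bound on expected length into an exact bound (A.2).
3. One linear program of size $2^{O(d)}\mathrm{poly}(L)$ describes the random set for a block. At depth $j$ of its recursion, a subproblem meets demand at most $d2^{-j}$ and uses a grid of side $(2/3)^j$. The sides are summable, which bounds the variance. A grid index has $\ell_1$-norm at most $d(3/4)^j$, which bounds the size (A.3 and A.4).

### A.1 From benefit to covering

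We prove Theorem 1 assuming Theorem 2. We use three properties of $\Delta_k$.

- (D1) $\sum_k\Delta_k(x_k\mid x)=\Phi(x)$, by telescoping.
- (D2) $\Delta_k(\xi\mid x)$ is nondecreasing in $\xi$ and, by (2), nonincreasing in $x$.
- (D3) $\Delta_k(\lambda\xi\mid x)\ge\lambda\Delta_k(\xi\mid x)$ for rational $\lambda\in[0,1]$. Indeed, by (2), the increments over successive equal steps are nonincreasing.

Fix $T$. If $G(T)=0$, the empty set suffices, so assume $G(T)>0$. By monotonicity and (2), the best singleton $i\in T$ satisfies $G(\{i\})\le G(T)\le L\,G(\{i\})$. Hence the algorithm tries some $\Gamma\in[G(T),2G(T)]$. Put $\theta=\delta\Gamma/d$.

**Lemma 1 (A good guess).** *For this $\Gamma$, some enumerated $y$ is not skipped and satisfies:*

*(i) $a(T)\ge y$;*

*(ii) $\theta\|y\|_1\ge(1-3\delta)G(T)$;*

*(iii) $G(S)\ge\theta\sum_k\min\{y_k,a_k(S)\}$ for every $S$.*

*Proof.* Let $\bar x_k$ be the largest point of $\mathcal X_k$ not exceeding $u_k(T)$. If $i\in T$ maximizes $u_{ik}$, then $u_{ik}\le u_k(T)\le Lu_{ik}$. The multiples of $\delta u_{ik}$ therefore show that $\bar x_k\ge(1-\delta)u_k(T)$.

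For $k=1,\dots,d$ in turn, set $y_k=\lfloor\Delta_k(\bar x_k\mid x)/\theta\rfloor$ and define $x_k$ by Line 2(a). The point $\bar x_k$ qualifies in that line, so $x_k$ exists and $x_k\le\bar x_k\le u_k(T)$. This gives (i). By (D1), $\theta\|y\|_1\le\Phi(x)\le G(T)\le\Gamma$, so $y$ is enumerated.

By (D2) and (D3),
$$\theta y_k\ \ge\ \Delta_k(\bar x_k\mid x)-\theta\ \ge\ (1-\delta)\,\Delta_k\big(u_k(T)\mid u(T)\big)-\theta .$$
Summing over $k$ gives $\theta\|y\|_1\ge(1-\delta)G(T)-\delta\Gamma$, which implies (ii).

For (iii), let $v=u(S)\wedge x$, and note that $y_k>0$ forces $x_k>0$. Then
$$
G(S)\ge\Phi(v)=\sum_k\Delta_k(v_k\mid v)\ge\sum_k\Delta_k(v_k\mid x)\ge\sum_{k:\,y_k>0}\frac{v_k}{x_k}\,\theta y_k=\theta\sum_k\min\{y_k,a_k(S)\}.\qquad\square
$$

For this guess, Theorem 2 returns a set $S$ with $\ell(S)\le\ell(T)$ and
$$G(S)\ge(1-\delta)\,\theta\|y\|_1\ge(1-4\delta)G(T)\ge(1-\varepsilon)G(T).$$
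Since $g$ is nondecreasing, (3) follows. The number of guesses is at most $L(\lceil\log_2L\rceil+1)\big(e(1+1/\delta)\big)^d$. Each covering instance is rational, with encoding length polynomial in $N$ and $\log(1/\delta)$. This gives the running time and proves Theorem 1. $\blacksquare$

### A.2 From lotteries to an almost-cover

Fix the vectors $a_i$. A *lottery on $U\subseteq[L]$* is a finitely supported random pair $(S,X)$ with $S\subseteq U$ and $0\le X\le a(S)$. It *$\sigma$-realizes* the point $(v,c)\in\mathbb R^d\times\mathbb R$ if
$$
\mathbb EX=v,\qquad \mathbb E\,\ell(S)=c,\qquad \operatorname{Var}X_k\le\sigma v_k\quad\text{for all }k .
$$
Let $\mathrm{OPT}_U(b)=\min\{\ell(T):T\subseteq U,\ a(T)\ge b\}$. The next lemma is the main step, and we prove it in A.4.

**Lemma 2 (Low-variance lottery).** *Let $b\in\mathbb Q_+^d$ satisfy $b\le a(U)$ and $\|b\|_1\le d$. In deterministic time $2^{O(d)}$ times a polynomial in the input length, one can compute a lottery on $U$ with at most $2d+2$ outcomes that $4$-realizes $(b,c)$ for some $c\le\mathrm{OPT}_U(b)$.*

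When $a(T)\ge b$, we can choose *shares* $0\le s_i\le a_i$ that vanish outside $T$ and sum to $b$, by scaling each coordinate. The *mass* of a set $W$ of skills is then $\|s(W)\|_1$. Mass is additive over disjoint sets.

*Proof of Theorem 2.* If $y=0$, return $\varnothing$. Otherwise rescale $a$ and $y$ so that $\|y\|_1=d$. Set
$$m=\lceil4/\delta\rceil,\qquad K=m^3,\qquad \mathcal V=\{v\in K^{-2}\mathbb Z_+^d: v\le y\}.$$
By the AM–GM inequality, $|\mathcal V|\le\prod_k(1+K^2y_k)\le(1+K^2)^d$.

*Step 1 (an acyclic graph).* The vertices are the pairs $(i,v)\in\{0,\dots,L\}\times\mathcal V$. For $v,b,v+b\in\mathcal V$ there are two kinds of arcs.

- A *skill arc* goes from $(i-1,v)$ to $(i,v+b)$ if $b\le a_i$. Its weight is $\ell_i$, and it carries the deterministic lottery $(\{i\},b)$.
- A *block arc* goes from $(i,v)$ to $(i',v+b)$, where $i<i'$, if $\|b\|_1\le d/K$ and $b\le a(U)$ for $U=\{i+1,\dots,i'\}$. To obtain its lottery, apply Lemma 2 to the vectors multiplied by $K$ and the target $Kb$, then divide $X$ by $K$. The result $(4/K)$-realizes $(b,c)$ with $c\le\mathrm{OPT}_U(b)$. The weight of the arc is $\frac m{m-1}c$.

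Compute a minimum-weight path from $(0,0)$ to a vertex $(L,v)$ with $\|y-v\|_1\le2d/m$. Call its weight $w^*$.

*Step 2 (such a path exists, and $w^*\le\mathrm{OPT}_{[L]}(y)$).* Take an optimal cover $T$ with shares summing to $y$. Scan the skills in order, extending the current block while its mass is at most $d/K$. A skill that would exceed this limit becomes a *separator*, and a new block starts after it.

Separators have positive mass, so they lie in $T$. A block and its separator have joint mass above $d/K$, so there are at most $K-1$ separators. Add empty blocks until there are exactly $K$ blocks.

Discard the $m^2$ blocks $W$ with the largest $\ell(T\cap W)$. This removes mass at most $m^2d/K=d/m$. It also removes at least a $1/m$ fraction of the length of $T$ that lies in blocks.

Form a path as follows. Cross each nonempty discarded block by a block arc with $b=0$, which has weight zero. Cross every other nonempty block by a block arc and every separator by a skill arc, taking $b$ to be its total share rounded down to the grid. A retained block $W$ has weight at most $\frac m{m-1}\ell(T\cap W)$, so the path has weight at most $\ell(T)$. Rounding loses mass at most $2K\cdot d/K^2\le d/m$. The path therefore ends at an admissible vertex.

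*Step 3 (choosing an outcome).* The arcs of the computed path use disjoint sets of skills. Combine their lotteries independently, compressing after each combination by Lemma 3(iii) below. This gives a lottery $(S,X)$ with at most $2d+2$ outcomes. By Lemma 3(i),
$$\mathbb EX=v,\qquad \mathbb E\|X-v\|_2^2\le4d/K.$$

Let $c_0$ be the total weight of the skill arcs. Every outcome has $\ell(S)\ge c_0$, and
$$\mathbb E[\ell(S)-c_0]=(1-1/m)(w^*-c_0).$$
By Markov's inequality, $\Pr[\ell(S)\le w^*]\ge1/m$. (If $w^*=c_0$, this probability is one.) Hence some outcome has both $\ell(S)\le w^*$ and $\|X-v\|_2^2\le4dm/K=4d/m^2$. Return its set $S$. Cauchy–Schwarz gives $\|X-v\|_1\le2d/m$, so
$$\sum_k\big(y_k-a_k(S)\big)^+\le\|y-X\|_1\le4d/m\le\delta\|y\|_1 .$$

The graph has $(1/\delta)^{O(d)}L^2$ arcs, each needing at most one call to Lemma 2. This gives the running time. $\blacksquare$

### A.3 Auxiliary lemmas

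**Lemma 3 (Operations on lotteries).**

*(i) If two points are $\sigma$-realizable on disjoint sets, their sum is $\sigma$-realizable on the union.*

*(ii) Suppose the points $(v^r,c^r)$ are $\sigma$-realizable on $U$, and $o\le v^r\le o+\tau\mathbf 1$ for a common $o\ge0$. Then every convex combination of them is $(\sigma+\tau)$-realizable on $U$.*

*(iii) An explicitly listed lottery can be reweighted in polynomial time so that at most $2d+2$ of its outcomes remain, while $\mathbb E\,\ell(S)$ and all $\mathbb EX_k$ and $\mathbb EX_k^2$ are unchanged.*

*Proof.* (i) Sample independently, take the union of the sets and add the vectors. Means, expected lengths and variances all add.

(ii) Draw $r$ according to the convex weights and run the $r$-th lottery. Let $v=\mathbb E_rv^r$. By the law of total variance,
$$
\operatorname{Var}X_k\le\sigma v_k+\mathbb E_r(v_k^r-o_k)^2\le\sigma v_k+\tau\,\mathbb E_r(v^r_k-o_k)\le(\sigma+\tau)v_k .
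$$

(iii) These $2d+1$ expectations and the total probability impose $2d+2$ linear equations on the nonnegative weights. Take a basic feasible solution. $\square$

Define
$$\tau_j=(2/3)^j,\qquad Z_j=\{z\in\mathbb Z_+^d:\|z\|_1\le d(3/4)^j\}.$$

**Lemma 4 (Few grid indices).** $\prod_{j\ge0}|Z_j|\le e^{15d}$.

*Proof.* For an integer $n\ge0$, the number of $z\in\mathbb Z_+^d$ with $\|z\|_1\le n$ is
$$\binom{d+n}{d}=\sum_t\binom dt\binom nt\le\sum_t\frac{(dn)^t}{(t!)^2}\le e^{2\sqrt{dn}}.$$
Hence $\sum_j\ln|Z_j|\le2d\sum_j(\sqrt3/2)^j\le15d$. $\square$

### A.4 Proof of Lemma 2

For the analysis, fix $T$ attaining $\mathrm{OPT}_U(b)$ and shares summing to $b$. Call a skill *big* if its mass exceeds $1$. There are fewer than $d$ big skills.

*Step 1 (separating the big skills).* Let $q\in(L,2L]$ be prime and let $R=d^2$. Each multiplier $t\in[q-1]$ partitions $U$ into buckets
$$U_\beta=\{i\in U:(ti\bmod q)\bmod R=\beta\},\qquad \beta\in I_0=\{0,\dots,R-1\}.$$
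If $i\ne i'$ share a bucket, then $t(i-i')$ is congruent modulo $q$ to a nonzero multiple of $R$ of absolute value below $q$. This happens for at most $2(q-1)/R$ multipliers. There are fewer than $R/2$ pairs of big skills, so some $t$ puts them all in different buckets. The algorithm tries every $t$.

For an interval $I\subseteq I_0$, let $U_I$ be the union of its buckets. Let $I_{<\beta}$ and $I_{>\beta}$ be its parts on either side of $\beta$.

*Step 2 (the polytopes).* For $W\subseteq U$, $i\in U$ and $z\in Z_j$, define the following subsets of $\mathbb R^d\times\mathbb R$:
$$
\begin{aligned}
\Lambda(W)&=\Big\{(v,c):\ \exists\,\xi\in[0,1]^W,\ \ 0\le v\le\sum_{i\in W}\xi_i(a_i\wedge\mathbf 1),\ \ c=\sum_{i\in W}\xi_i\ell_i\Big\},\\
\Pi_i&=\{(v,\ell_i):0\le v\le a_i\},\\
C_j(z)&=\{(v,c):\tau_jz\le v\le\tau_j(z+\mathbf 1)\}.
\end{aligned}
$$
Sums of sets below are Minkowski sums. A single bucket is described by
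$$
M_j(\beta,z)=\operatorname{conv}\Big[C_j(z)\cap\Big(\Lambda(U_\beta)\cup\bigcup_{i\in U_\beta}\big(\Pi_i+\Lambda(U_\beta\setminus\{i\})\big)\Big)\Big].
$$
Let $D=\lceil\log_2d\rceil$. If $j=D$ or $I=\varnothing$, put $P_j(I,z)=\Lambda(U_I)$. Otherwise put
$$
P_j(I,z)=\operatorname{conv}\Big[C_j(z)\cap\bigcup\big(P_{j+1}(I_{<\beta},z^-)+M_j(\beta,z^0)+P_{j+1}(I_{>\beta},z^+)\big)\Big], \tag{4}
$$
where the union ranges over $\beta\in I$, $z^0\in Z_j$ and $z^-,z^+\in Z_{j+1}$.

The algorithm minimizes $c$ subject to $(b,c)\in P_0(I_0,\lfloor b\rfloor)$, and keeps the best solution over all multipliers.

*Step 3 (the minimum is at most $\ell(T)$).* Use a multiplier that separates the big skills. Write $p(W)=(s(W),\ell(T\cap W))$, which is additive over disjoint sets. We use two facts.

- If $W$ has no big skill, then $s_i\le a_i\wedge\mathbf 1$ for all $i\in W$. Taking $\xi$ to be the indicator of $T$ shows that $p(W)\in\Lambda(W)$.
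- If $W$ has mass at most $d2^{-j}$, then $z_j(W):=\lfloor s(W)/\tau_j\rfloor$ lies in $Z_j$, and $p(W)\in C_j(z_j(W))$.

A bucket has at most one big skill $i$, and that skill satisfies $p(\{i\})\in\Pi_i$. Therefore
$$
p(U_\beta)\in M_j\big(\beta,z_j(U_\beta)\big)\quad\text{if $U_\beta$ has mass at most }d2^{-j}. \tag{5}
$$
We show by downward induction on $j$ that
$$
p(U_I)\in P_j\big(I,z_j(U_I)\big)\quad\text{if $U_I$ has mass at most }d2^{-j}. \tag{6}
$$
If $j=D$ or $I=\varnothing$, then $U_I$ has no big skill, and the first fact applies. Otherwise, let $\beta$ be the first bucket of $I$ at which the cumulative mass reaches half the mass of $U_I$. Each side of $\beta$ has mass at most $d2^{-j-1}$. By induction and (5), $p(U_I)$ belongs to one of the sums in (4). By the second fact it also lies in $C_j(z_j(U_I))$. This proves (6).

Taking $j=0$ and $I=I_0$ shows that $(b,\ell(T))$ is feasible.

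*Step 4 (every feasible point is $4$-realizable).* This step holds for every multiplier. Points of $\Pi_i$ are $0$-realizable on $\{i\}$.

For a point of $\Lambda(W)$, include each $i\in W$ independently with probability $\xi_i$. Set $X_k=\alpha_k\sum_{i\in S}\min\{a_{ik},1\}$, with $\alpha_k\in[0,1]$ chosen so that $\mathbb EX_k=v_k$. Then $X_k$ is a sum of independent $[0,1]$-valued variables, so $\operatorname{Var}X_k\le v_k$. Thus points of $\Lambda(W)$ are $1$-realizable on $W$.

By Lemma 3(i) and (ii), points of $M_j(\beta,z)$ are $(1+\tau_j)$-realizable on $U_\beta$.

We claim that points of $P_j(I,z)$ are $(1+3\tau_j)$-realizable on $U_I$. The base cases follow from the bound for $\Lambda$. In (4), the three summands use disjoint sets of skills. By induction and Lemma 3(i), their sum is realizable with parameter
$$\max\{1+3\tau_{j+1},\,1+\tau_j\}=1+2\tau_j.$$
Taking convex combinations inside $C_j(z)$ adds $\tau_j$, by Lemma 3(ii). This proves the claim, and at the root $1+3\tau_0=4$.

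*Step 5 (size of the linear program).* We describe each polytope as the projection onto $p$ of a system $A(p,w)\le f$ for which $A(p,w)\le0$ has only the zero solution. The definitions of $\Lambda$ and $\Pi_i$ have this form. Minkowski sums and intersections with $C_j(z)$ preserve it, at the cost of $O(d)$ further variables and constraints.

For the convex hull of a union, we use Balas's system [14]:
$$
p=\sum_rp^r,\qquad A^r(p^r,w^r)\le\lambda_rf^r,\qquad\lambda\ge0,\qquad\sum_r\lambda_r=1 .
$$
If $\lambda_r=0$, all variables of branch $r$ vanish. If $\lambda_r>0$, dividing them by $\lambda_r$ gives a solution of that branch. So the system describes the convex hull exactly, even when some branches are empty. Its homogeneous version again has only the zero solution.

Let $n_*=O(L(L+d))$ bound the number of variables and constraints needed for any $\Lambda$ or $M_j$, including the $O(d)$ overhead. Let $n_j\ge n_*$ be a corresponding bound for all $P_j$. The union in (4) has at most $R|Z_j|^3$ branches, so we may take $n_D=n_*$ and $n_j=3R|Z_j|^3n_{j+1}$. By Lemma 4,
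$$n_0\le(3d^2)^{\lceil\log_2d\rceil}\,e^{45d}\,n_*=2^{O(d)}L^2 .$$
All coefficients have polynomial bit length, so the program can be solved exactly within the stated time.

*Step 6 (listing the lottery).* A solution of the program specifies all the decompositions used in Step 4. Build the lottery from the leaves upward, adding one skill at a time within each $\Lambda$. Apply Lemma 3(iii) after every sum and mixture. Compression preserves all the moments that Step 4 uses.

It remains to bound the bit lengths. After the divisions in Step 5, each local variable is an entry of the program's solution or a ratio of two entries. Each outcome $X$ is a sum of at most $L$ vectors computed directly from these numbers. Each preserved moment is given by an arithmetic formula in them whose size is polynomial in $n_0$. The compressed probabilities are basic solutions of linear systems in these outcomes and moments. Hence all bit lengths are polynomial in $n_0$ and the input length. $\blacksquare$

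## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3(i)

We adapt the hidden-set argument of [19, 20] to queries at real points.

Choose $\eta\in(0,1/2)$ with $(1-\eta)(1-1/e+\varepsilon)>1-1/e$. Let $\gamma\le\eta/(2\ln(1/\eta))$ be the reciprocal of a positive integer. Let $d$ be the largest multiple of $1/\gamma$ not exceeding $\min\{L,\omega(L)\ln L\}$, so that $d/\ln L\to\infty$. The library consists of the $d$ unit vectors and $L-d$ zero vectors, and $B=\gamma d$.

Draw a uniformly random set $H\subseteq[d]$ of size $B$, and put
$$p(x)=\frac1B\sum_{k\in H}\min\{x_k,1\},\qquad o(x)=\frac1B\sum_{k\notin H}\min\{x_k,1\}.$$
Let $\rho(p)=e^{-p}$ on $[0,\eta]$, continued by its tangent $e^{-\eta}(1+\eta-p)$ on $[\eta,1]$. Define
$$\Phi_H=\min\{1-\eta,\ 1-e^{-o}\rho(p)\},\qquad \Phi_*=\min\{1-\eta,\ 1-e^{-o-p}\}.$$
The function $\Phi_*$ does not depend on $H$.

On $[0,1]^d$, each partial derivative of $1-e^{-o}\rho(p)$ equals $e^{-o}\rho(p)/B$ or $-e^{-o}\rho'(p)/B$. Both are nonnegative and nonincreasing in every coordinate. Truncating the inputs at $1$ and capping the output preserve monotonicity and (2). So $\Phi_H$ is a valid link, and the skills indexed by $H$ attain the value $1-\eta$.

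Fix a query $x$. If $o+p\ge\ln(1/\eta)$, both links equal $1-\eta$, because $\rho(p)\le e^{-p}$. Otherwise $\mathbb Ep=\gamma(o+p)\le\eta/2$, and the links agree unless $p>\eta$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-B\eta^2/2}$. That is smaller than every inverse polynomial in $L$.

Fix the algorithm's random bits and run it on $\Phi_*$, counting its output as one more query. By a union bound, with probability tending to one over $H$, the run on $\Phi_H$ is identical. In that event a feasible output has $o+p\le1$ and value at most $1-1/e$. Averaging over the random bits gives an $H$ on which the algorithm misses the required ratio with probability tending to one. $\blacksquare$

### B.2 Proof of Theorem 3(ii)

We shrink the universe by sampling, a standard step for coverage problems [16, 21].

Let $A_1,\dots,A_L$ be a set system in which $r$ sets cover the universe. Add empty sets until $L\ge3$ and $\omega(L)\ge25r/\varepsilon^2$. The number added is bounded by a computable function of $r$.

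Sample $d=\lceil24r\varepsilon^{-2}\ln L\rceil\le\omega(L)\ln L$ elements uniformly and independently. For a fixed family of sets, the covered fraction of the sample exceeds that of the universe by more than $\varepsilon/4$ with probability at most $e^{-d\varepsilon^2/8}\le L^{-3r}$. There are at most $L^{2r}$ families of at most $r$ sets. So with probability at least $2/3$, this happens for none of them.

Choose a constant integer $M$ with $h_0(M)\ge(1-\varepsilon/4)\ln100$. Set $u_{ik}=M$ if $A_i$ contains the $k$-th sampled element, and $u_{ik}=0$ otherwise. Use unit lengths and $B=r$.

The optimum is at least $(1-\varepsilon/4)\,d\ln100$, while $G(S)$ is at most $\ln100$ times the number of samples that $S$ covers. The assumed algorithm therefore covers at least a fraction
$$(1-1/e+\varepsilon)(1-\varepsilon/4)\ \ge\ 1-1/e+3\varepsilon/4$$
of the sample. It thus covers at least a $1-1/e+\varepsilon/2$ fraction of the universe. Coverage can be checked, so repetition amplifies the success probability. $\blacksquare$

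### B.3 Proof of Theorem 4

We reduce from Multicolored Clique, which is W[1]-hard [22]. The input is a graph on $n$ vertices, partitioned into independent sets $V_1,\dots,V_r$, and the question is whether it has a clique meeting every class. We use the familiar vertex-and-edge selection gadget, and create a gap with an error-correcting code, in the spirit of [23].

*Step 1 (a strict tangent bound).* Let $\mu=\frac12\min_{[0,2]}(-h_0'')>0$. For every $x\ge0$,
$$
h_0(x)\le h_0(1)+h_0'(1)(x-1)-\mu\min\{(x-1)^2,1\}. \tag{7}
$$
On $[0,2]$ this follows from Taylor's theorem. Beyond $2$, the gap between the tangent and $h_0$ only grows.

*Step 2 (the code).* Compute from $r$ an integer $Q\ge\max\{16,r\}$ with $Q>4h_0(1)/\mu$ and $\omega(Q)\ge r^2$. Add isolated vertices until $n\ge Q^Q$. Let $s=\lceil4\log_Qn\rceil$, so that $Q\le s\le5\log_Qn$.

A Hamming ball of radius $s/2$ in $[Q]^s$ has at most $2^sQ^{s/2}\le Q^{3s/4}$ points. Greedy selection therefore finds at least $Q^{s/4}\ge n$ words at pairwise distance above $s/2$. It takes time polynomial in $Q^s\le n^5$. Give each vertex $v$ its own word $\chi(v)$.

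*Step 3 (the instance).* Create one skill for each vertex and each edge. The capabilities come in groups of $s$, and all supplies not listed below are zero.

- Each class has a group, in which every vertex of the class supplies $\mathbf 1$.
- Each unordered pair of classes has a group, in which every edge between them supplies $\mathbf 1$.
- Each ordered pair $(\alpha,\beta)$ of distinct classes has a group. In it, a vertex $v\in V_\alpha$ supplies $\chi(v)/Q$, and an edge from $v\in V_\alpha$ to $V_\beta$ supplies $\mathbf 1-\chi(v)/Q$.

Thus $s\le d\le2r^2s$. Set $\ell_i=Q\|u_i\|_1$ and $B=Qd$.

*Step 4 (the gap).* The vertices and edges of a multicolored clique have total supply $\mathbf 1$, length $B$ and benefit $d\,h_0(1)$.

Suppose there is no such clique, and let $S$ be feasible. If $S$ does not contain exactly one vertex per class and one edge per pair of classes, then $u_k(S)\ne1$ throughout some group. Otherwise, some chosen edge has an endpoint different from the chosen vertex of that class. By the distance of the code, $u_k(S)\ne1$ on at least $s/2$ coordinates of the corresponding group.

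In both cases $|u_k(S)-1|\ge1/Q$ on at least $s/2$ coordinates. Feasibility gives $\sum_k(u_k(S)-1)\le0$. Summing (7) over $k$ yields
$$
G(S)\le d\,h_0(1)-\frac{\mu s}{2Q^2}\le d\,h_0(1)\Big(1-\frac{\mu}{4h_0(1)r^2Q^2}\Big)<(1-Q^{-5})\,d\,h_0(1).
$$
The same bound holds, in any graph, for every feasible $S$ that is not the vertex and edge set of a multicolored clique. So with $\varepsilon=Q^{-5}$, a $(1-\varepsilon)$-approximation returns a clique whenever one exists.

*Step 5 (running time).* We have $\min\{d,1/\varepsilon\}\ge Q$, so
$$(1/\varepsilon)^{d/\omega(\min\{d,1/\varepsilon\})}\le Q^{5d/r^2}\le Q^{10s}\le n^{50}.$$
Both $f(\varepsilon)$ and the padding are bounded by computable functions of $r$. Multicolored Clique would therefore be fixed-parameter tractable. $\blacksquare$

## C Limitations and Future Directions

### C.1 Practical running time

The constant in our exponent is large, and we report no experiments. MLS locates a complexity threshold and would not be competitive with BPS at the sizes tested in [1]. Like the guarantee for BPS, ours concerns the fitted objective and leaves modeling error aside. A version with a small base, or one that avoids the large linear program, would be useful.

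### C.2 Guarantees for every capability

Theorem 2 bounds the total shortfall, so it may leave a few capabilities far below their targets. Diminishing returns make this harmless, but a bottleneck objective such as $\min_ku_k(S)$ violates (2). We do not know whether every row can be covered to within a factor $1-\varepsilon$, at optimal cost, in time $(1/\varepsilon)^{O(d)}N^{O(1)}$.
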